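# Informed reversible jump algorithms beyond the Bernstein–von Mises regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gagnon (2021) proved that a reversible jump sampler informed by Laplace approximations behaves like an ideal sampler when the models are fixed and the sample size $n$ grows. We strengthen this result in two steps. We first give a non-asymptotic comparison with the ideal sampler, in total variation and in efficiency, on any countable model space. We then consider variable selection among $p$ covariates, with smooth log-concave posteriors and models of size at most $s$. We construct a sampler that uses only second derivatives and is asymptotically ideal when $s\log(np)$ and $\log^2(np)$ are $o(n)$. No Bernstein–von Mises theorem is needed. An example shows that the condition on $s$ is sharp for this sampler, and that the original sampler can stop switching models once $s\gg\sqrt n$. The result is applied to possibly misspecified logistic regression.

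## 1 Introduction

### 1.1 Informed reversible jump algorithms

Bayesian model selection leads to a posterior $\pi(k,x)=\pi(k)\pi_k(x)$. Here $k$ belongs to a countable set $\mathcal K$, $\pi(k)>0$, and the dimension of the parameter $x$ depends on $k$. We suppress the dependence on the $n$ observations. A reversible jump (RJ) algorithm (Green, 1995) explores this posterior by moving between neighbouring models. Each model has a finite neighbourhood $\mathbf N(k)$ containing $k$, and the neighbour relation is symmetric.

Our benchmark is the *ideal RJ*. With $\rho(k,k'):=\pi(k')/\pi(k)$, it proposes $k'\in\mathbf N(k)$ with probability
$$g^*(k,k'):=\frac{h(\rho(k,k'))}{S(k)},\qquad S(k):=\sum_{l\in\mathbf N(k)}h(\rho(k,l)).$$
It draws the new parameter from $\pi_{k'}$ and accepts with probability $1\wedge a(k',k)/a(k,k')$, where $a(k,k'):=\pi(k)g^*(k,k')$. We take $h(t)$ to be $\sqrt t$ or $t/(1+t)$, the locally-balanced choices of Zanella (2020), or $t$. The model indicator is then a Metropolis–Hastings chain on $\mathcal K$, whose kernel we denote by $M$.

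Gagnon (2021), building on Green (2003), made this scheme implementable by replacing $\pi(k)$ and $\pi_k$ with their Laplace approximations. Theorem 1 of that paper shows that the implementable and ideal chains, started in stationarity, have the same weak limit. It assumes that the models do not change with $n$, that the exact and approximate model probabilities have a common limit, and that every model satisfies a Bernstein–von Mises theorem.

### 1.2 Problems in high dimensions

In variable selection, the number and size of the models typically grow with $n$. In dimension $d$, the Laplace approximation requires $d^2=o(n)$ in general (Katsevich, 2023a,b). Pitt (2026) describes how independent Laplace proposals deteriorate at that threshold.

Katsevich and Katsevich (2026) pass the threshold with higher-order approximations. At order $J$, these use up to $2J+1$ derivatives and have error of order $d^{J+1}/n^J$. Any fixed order therefore stops at a power of $n$ smaller than one. Annealed moves (Karagiannis and Andrieu, 2013) also approach the ideal ones, but the number of intermediate steps must diverge.

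Other work addresses complementary questions. Davies et al. (2023) show that exact transport maps yield the ideal acceptance probability, and they learn approximate maps. Qin (2023) bounds the spectral gap of a trans-dimensional chain through its own average flows between models. Zhou et al. (2022) and Chang and Zhou (2024) prove rapid mixing for informed chains that have access to $\rho$.

### 1.3 Objectives

The first objective is a quantitative version of Gagnon's theorem that allows everything to depend on $n$. Theorem 1 provides it, together with an efficiency bound, which weak convergence does not give.

The second and main objective is to remove the restriction $d^2=o(n)$. An RJ does not need good approximations of $\pi_k$ and $\pi_{k'}$. It only needs a good approximation of the change from one to the other. For nested neighbours, we show that this change is nearly one-dimensional even when both posteriors are far from their Laplace approximations. Theorem 2 turns this into convergence to the ideal RJ for model sizes $s=o(n/\log(np))$. Proposition 1 shows that a change of sampler is necessary for this.

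The ingredients of the move have precedents. Forster et al. (2012) use orthogonal projections in RJ for generalized linear models, in the spirit of the orthogonal parameters of Cox and Reid (1987). Brooks et al. (2003) centre proposals by conditional maximization. Chen and Shao (1997) estimate ratios of normalizing constants across dimensions from posterior draws. Our contribution is to build the informed model proposal from these ingredients and to prove the high-dimensional guarantee.

### 1.4 Organization of the paper

Section 2 defines the sampler, and Section 3 states and analyses the main results. Section 4 treats logistic regression, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Input design and proposed RJ

Let $\mathcal K$ be any family of non-empty subsets of $\{1,\dots,p\}$ of size at most $s\le p$. Two distinct models are neighbours if they differ by one element. Write $\mathbb R^k\subset\mathbb R^p$ for the vectors supported on $k$, and suppose that
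$$\pi(k,x)\propto w(k)e^{-V(x)},\qquad x\in\mathbb R^k .$$
Let $H_k(x)$ and $\hat x_k$ be the Hessian and the minimizer of $V$ on $\mathbb R^k$, and let $\hat H_k:=H_k(\hat x_k)$. To each *edge*, meaning a pair of models $k$ and $k'=k\cup\{j\}$, we attach
$$\sigma^2:=(\hat H_{k'}^{-1})_{jj},\qquad u:=\hat H_{k'}^{-1}e_j/\sigma^2 ,$$
where $e_j$ is the $j$th coordinate vector. Then $u_j=1$, $u^T\hat H_{k'}u=\sigma^{-2}$, and $\hat H_{k'}u$ is orthogonal to $\mathbb R^k$. Every $y\in\mathbb R^{k'}$ is uniquely $y=x+bu$ with $x\in\mathbb R^k$ and $b=y_j$. This change of variables has Jacobian one.

### 2.1 Specification of the model proposals

For $x\in\mathbb R^k$, define
$$R(x):=\frac{\int\pi(k',x+bu)\,db}{\pi(k,x)},\qquad \hat R(x):=\sqrt{2\pi}\,\sigma\,\frac{\pi(k',x+\hat b(x)u)}{\pi(k,x)},$$
where $\hat b(x)$ minimizes $b\mapsto V(x+bu)$. The mean of $R$ under $\pi_k$ is exactly $\rho(k,k')$, and $\hat R$ is a one-dimensional Laplace approximation of $R$. We set
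$$\hat\rho(k,k';x):=\hat R(x),\qquad \hat\rho(k',k;y):=1/\hat R(y-y_ju),\qquad \hat\rho(k,k;x):=1 .$$
From the state $(k,x)$, Model $l\in\mathbf N(k)$ is proposed with probability $g_x(k,l)\propto h(\hat\rho(k,l;x))$.

### 2.2 Specification of the parameter proposals

To add $j$, draw $b\sim\mathcal N(\hat b(x),\sigma^2)$ and propose $y=x+bu$. To delete $j$, propose $x=y-y_ju$. If the current model is proposed, keep the parameter. We denote these kernels by $q_{k\mapsto k'}(x,dy)$.

### 2.3 Resulting RJ

We state the algorithm for general inputs $g$ and $q$. Let $\mu_{kk'}(dx,dy):=\pi_k(dx)q_{k\mapsto k'}(x,dy)$, and let $\nu_{kk'}(dx,dy):=\mu_{k'k}(dy,dx)$. Let $U_k$ be a $\pi_k$-reversible kernel, possibly the identity.

**Algorithm 1.** From the state $(k,x)$:

1. Update $x$ using $U_k$.
2. Draw $k'\sim g_x(k,\cdot)$ and $y\sim q_{k\mapsto k'}(x,\cdot)$.
3. Move to $(k',y)$ with probability
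$$1\wedge\frac{\pi(k')g_y(k',k)}{\pi(k)g_x(k,k')}\,\frac{d\nu_{kk'}}{d\mu_{kk'}}(x,y).$$
4. Update the parameter using the kernel $U$ of the current model.

The derivative in Step 3 is that of the absolutely continuous part. The chain is $\pi$-reversible (Tierney, 1998).

The *proposed RJ* is Algorithm 1 with the inputs of Sections 2.1 and 2.2. With $\varphi$ the normal density, its ratio in Step 3 is
$$\frac{\pi(k',y)\,g_y(k',k)}{\pi(k,x)\,g_x(k,k')\,\varphi(b;\hat b(x),\sigma^2)}$$
for an addition, and the reciprocal for a deletion. It needs the same modes and Hessians as Gagnon's sampler, plus one scalar minimization per neighbour.

## 3 Asymptotic results and analysis

We compare a chain $(K_m,X_m)$ from Algorithm 1 with the chain $(K^*_m,X^*_m)$ in which Steps 2 and 3 are those of the ideal RJ. Both start from $\pi$. The process $K^*$ is Markov with kernel $M$, whatever $U$ is. With TV the total variation distance between laws, put
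$$D_m:=\mathrm{TV}\big((K_{0:m},X_m),(K^*_{0:m},X^*_m)\big),\qquad \bar D_m:=\mathrm{TV}\big((K,X)_{0:m},(K^*,X^*)_{0:m}\big).$$

For a bounded centred function $f$ on $\mathcal K$ and $\lambda\in[0,1)$, put
$$v_\lambda(f):=\sum_{m\ge0}\lambda^m\,\mathbb E[f(K_0)f(K_m)],$$
and define $v^*_\lambda(f)$ likewise from $K^*$. As $\lambda\uparrow1$, $2v_\lambda(f)-\pi(f^2)$ tends to the asymptotic variance of the ergodic average.

We say that $U$ has *gap* $\gamma\in(0,1]$ if $\|U_k\psi\|^2\le(1-\gamma)\|\psi\|^2$ for all $k$ and all centred $\psi\in L^2(\pi_k)$.

### 3.1 A general comparison with the ideal RJ

In this subsection, $\mathcal K$, $g$, $q$ and the positive function $h$ are arbitrary. Let $\delta(k,k'):=\mathrm{TV}(\mu_{kk'},\nu_{kk'})$, and let $\mu^U_{kk'}$ be $\mu_{kk'}$ with $U_{k'}$ applied to the second coordinate. With sums over $k\in\mathcal K$ and $k'\in\mathbf N(k)$, define
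$$\epsilon_g:=\sum\pi(k)\,\mathbb E_{\pi_k}|g_x(k,k')-g^*(k,k')|,\qquad \epsilon_q:=\sum a(k,k')\,\delta(k,k'),$$
$$\zeta:=\sum a(k,k')\,\mathrm{TV}(\mu^U_{kk'},\pi_k\otimes\pi_{k'}).$$
Let $Q(k,k'):=a(k,k')\wedge a(k',k)$ be the ideal flow between two models. The relative error of the pair is
$$\eta(k,k'):=\delta(k,k')+\mathbb E_{\pi_k}\Big(1-\frac{g_x(k,k')}{g^*(k,k')}\Big)_++\mathbb E_{\pi_{k'}}\Big(1-\frac{g_y(k',k)}{g^*(k',k)}\Big)_+ .$$

**Theorem 1 (General comparison).** *For every $m\geq1$:*

*(a) $D_m\le2m(\epsilon_g+\epsilon_q)$.*

*(b) $\bar D_m\le m(2\epsilon_g+2\epsilon_q+\zeta)$.*

*(c) Suppose that $U$ has gap $\gamma$, and let $0<\eta<\gamma/3$. Let $\beta$ be the sum of $Q(k,k')$ over the ordered pairs $k\ne k'$ with $\eta(k,k')>\eta$. Then*
$$v_\lambda(f)\le\frac{v^*_\lambda(f)}{1-3\eta/\gamma}+\frac{2\beta\|f\|_\infty^2}{(1-\lambda)^2}.$$

This contains Theorem 1 of Gagnon (2021), where $\mathcal K$ is finite, $U$ is the identity, and $q_{k\mapsto k'}$ is a normal distribution $q_{k'}$. Both $\delta(k,k')$ and the distance in $\zeta$ are then at most $\mathrm{TV}(q_k,\pi_k)+\mathrm{TV}(q_{k'},\pi_{k'})$, which tends to zero in probability. So does $\epsilon_g$, because $g(k,\cdot)$ and $g^*(k,\cdot)$ have the same limit at every model of positive limiting mass.

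By (b), the two chains merge in total variation. Their Gaussian limit follows from the convergence of the standardized ideal flows $Q(k,k')\,\pi_k\otimes\pi_{k'}$.

### 3.2 Asymptotic result for the proposed RJ

We return to the setting of Section 2. Let $n\ge3$, $\kappa\ge1$, $\omega\ge0$ and $L:=\log(np)$. Matrix norms are operator norms. The following assumptions are deterministic and are required for all $k\in\mathcal K$.

**Assumption 1.** $V$ is twice continuously differentiable on $\mathbb R^k$, with $\kappa^{-1}I\preceq H_k(x)\preceq\kappa nI$. Moreover, $H_k(x)\succeq(n/\kappa)I$ when $\|x-\hat x_k\|\le1$.

**Assumption 2.** $\|H_k(x)-\hat H_k\|\le\kappa n(\|x-\hat x_k\|+\omega)$ for all $x\in\mathbb R^k$.

**Assumption 3.** $w(k')/w(k)\ge(np)^{-\kappa}$ on every edge $k\subset k'$.

Assumption 2 holds with $\omega=0$ if the third derivative of $V$ has norm at most $\kappa n$. We do not assume that any model is correct or that the posterior concentrates on $\mathcal K$.

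Let $\bar a:=\sum_{k\ne k'}a(k,k')\le1$ be the probability that the ideal RJ attempts a switch. Let $\zeta_U:=\sup_k\int\mathrm{TV}(U_k(x,\cdot),\pi_k)\,\pi_k(dx)$, and put
$$\varepsilon:=\sqrt{\frac{L(s+L)}{n}}+\omega\sqrt L .$$

**Theorem 2 (Convergence beyond the Bernstein–von Mises regime).** *Fix $A>0$. There are constants $c_0,C>0$, depending only on $\kappa$ and $A$, with the following property. Under Assumptions 1 to 3, if $\varepsilon\le c_0$, the proposed RJ satisfies:*

*(a) $D_m\le Cm(\varepsilon\bar a+n^{-A})$, for any $U$;*

*(b) $\bar D_m\le Cm(\varepsilon\bar a+n^{-A})+m\zeta_U$;*

*(c) if $U$ has gap $\gamma>C\varepsilon$, then*
$$v_\lambda(f)\le\frac{v_\lambda^*(f)}{1-C\varepsilon/\gamma}+\frac{Cn^{-A}\|f\|_\infty^2}{(1-\lambda)^2}.$$

For $\omega=0$, we have $\varepsilon\to0$ exactly when $sL=o(n)$ and $L^2=o(n)$.

Part (a) requires no mixing within models. Its error is relative to the expected number $m\bar a$ of attempted switches. It therefore describes the switches even when they are rare because the posterior concentrates on one model.

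Part (b) extends the comparison to the whole path of parameters when the updates $U_k$ mix. Part (c) covers much longer runs. If $\gamma\gg\varepsilon$, the sum of autocovariances over any window $1/(1-\lambda)$ polynomial in $n$ is asymptotically no larger than the ideal one.

### 3.3 Analysis of the thresholds

**Proposition 1.** *Let $2\le s\le p$ depend on $n$, with $s=o(n)$ and $L=o(n)$. For large $n$, there is a target with two models that satisfies Assumptions 1 to 3 with $\kappa=2$ and $\omega=0$, and for which the ideal RJ switches with probability $1/2$ at each iteration. For this target, the stationary switching probability of Algorithm 1 tends to zero in each of the following cases.*

*(i) $s^2/n\to\infty$, and $g$ is obtained from $g^*$ by using the Laplace approximations of the model probabilities. Here $q$ is arbitrary.*

*(ii) $s^2/n\to\infty$, and $q_{k\mapsto k'}=\mathcal N(\hat x_{k'},\hat H_{k'}^{-1})$ for switches. Here $g$ is arbitrary.*

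*(iii) $sL/n\to\infty$, and $q$ is that of Section 2.2. Here $g$ is arbitrary.*

By (i) and (ii), each of the two approximations in Gagnon's sampler fails separately beyond $\sqrt n$. By (iii), the condition $sL=o(n)$ cannot be relaxed by any diverging factor, so the logarithm is needed.

For instance, let $p$ be polynomial in $n$ and $\sqrt n\ll s\ll n/\log n$. On this target, the switching probability of the proposed RJ tends to $1/2$, while that of the original sampler tends to zero.

## 4 Application: Variable selection in logistic regression

Let $(z_i,r_i)\in\mathbb R^p\times\{-1,1\}$, $i\le n$, be independent and identically distributed. Give the coefficients independent $\mathcal N(0,\tau^2)$ priors, and let $\pi_0$ be the prior on $\mathcal K$. Then
$$V(x)=\sum_{i=1}^n\log\big(1+e^{-r_iz_i^Tx}\big)+\frac{\|x\|^2}{2\tau^2},\qquad w(k)=\pi_0(k)(2\pi\tau^2)^{-|k|/2}.$$
Let $\mathcal S$ be the set of unit vectors with at most $s$ non-zero entries, and write $t_-:=\max(-t,0)$.

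**Proposition 2.** *Let $\kappa_0\ge1$. Suppose that $\kappa_0^{-1}\le\tau\le\kappa_0$, that $\pi_0(k')/\pi_0(k)\ge(np)^{-\kappa_0}$ on every edge $k\subset k'$, and that*
$$\mathbb E\,e^{(z_1^Tv)^2/\kappa_0}\le2,\qquad \mathbb E\,(r_1z_1^Tv)_-\ge1/\kappa_0\qquad\text{for all }v\in\mathcal S .$$
*There are $\kappa$ and $c>0$, depending only on $\kappa_0$, such that the following holds when $sL\le cn$. With probability at least $1-3e^{-sL}$, Assumptions 1 to 3 hold with $\omega=sL/n$.*

The first moment condition makes the covariates sub-Gaussian. The second says that no sparse direction separates the two classes. The responses need not follow a logistic model.

By Theorem 2, the proposed RJ is asymptotically ideal in probability when
$$s\log^{3/2}(np)=o(n)\qquad\text{and}\qquad\log^2(np)=o(n).$$
For $p$ polynomial in $n$, the models may thus have almost as many parameters as there are observations.

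## 5 Discussion

Laplace approximations of whole models limit an informed RJ to dimensions of order $\sqrt n$. Approximating only the step between neighbours extends the range to $o(n/\log(np))$.

The price is that the weights depend on the current parameter and must be recomputed. They can instead be frozen at one preliminary draw from each $\pi_k$. Since $\epsilon_g$ is an expectation over such a draw, parts (a) and (b) of Theorem 2 then hold on average over these draws.

Like Gagnon's theorem, our results concern stationary chains and do not bound the burn-in. Theorem 2 also uses smoothness and log-concavity, so it does not cover the heavy-tailed regression in that paper. We do not know whether the exponent $3/2$ in Section 4 can be lowered to one.

## Appendix: Proofs

We prove Theorem 1, Theorem 2, Proposition 1 and Proposition 2 in turn. We write $\|\cdot\|_1$ for the total mass of the absolute value of a signed measure.

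### A.1 Proof of Theorem 1

Part (a) is an approximate form of the intertwining argument of Rogers and Pitman (1981). Part (c) compares Dirichlet forms, as Andrieu and Vihola (2015) do for pseudo-marginal chains and Qin (2023) does for trans-dimensional ones.

Let $P$ and $P^*$ be the kernels of Steps 2 and 3 for the two chains. The full kernels are $UPU$ and $UP^*U$. In stationarity, the accepted moves of $P$ from $k$ to $k'$ have the measure
$$\Phi_{kk'}:=\big[\pi(k)g_x(k,k')\mu_{kk'}\big]\wedge\big[\pi(k')g_y(k',k)\nu_{kk'}\big].$$
Its transpose is $\Phi_{k'k}$.

Compare the first bracket with $a(k,k')\mu_{kk'}$. Compare the second with $a(k',k)\nu_{kk'}$, and then with $a(k',k)\mu_{kk'}$. Since $|x\wedge y-x'\wedge y'|\le|x-x'|+|y-y'|$, we obtain
$$\Delta:=\sum_{k,k'}\|\Phi_{kk'}-Q(k,k')\mu_{kk'}\|_1\le2\epsilon_g+2\epsilon_q. \tag{1}$$
Hence the $x$-marginals of the $\Phi_{kk'}$ differ from the measures $Q(k,k')\pi_k$ by at most $\Delta$ in total. By transposition, the same holds for the $y$-marginals and the measures $Q(k,k')\pi_{k'}$.

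*(a)* Let $\Lambda_k$ be the law of $(k,X)$ with $X\sim\pi_k$. The measure $\pi(k)\Lambda_kP$ has two parts. The accepted part consists of the $y$-marginals of the $\Phi_{kk'}$. The rejected part is $\pi(k)\pi_k$ minus their $x$-marginals. Therefore
$$\sum_k\pi(k)\|\Lambda_kP-\Lambda_kP^*\|_1\le2\Delta .$$
The same bound holds for the full kernels, because $\Lambda_kU=\Lambda_k$ and $U$ contracts $\|\cdot\|_1$.

Given $K^*_{0:m}$, the ideal parameter $X^*_m$ has law $\pi_{K^*_m}$. Apply one step of $UPU$ to the law of $(K^*_{0:m},X^*_m)$, recording the new model. The result is within total variation $\Delta$ of the law of $(K^*_{0:m+1},X^*_{m+1})$. By contraction and the triangle inequality, $D_{m+1}\le D_m+\Delta$. Finally, $D_0=0$.

*(b)* As $U$ is reversible, the stationary law of two consecutive states of $UPU$ is that of $P$ with $U$ applied to both coordinates. The same holds for $P^*$, whose accepted moves have the measures $Q(k,k')\pi_k\otimes\pi_{k'}$.

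After applying $U$, the rejected parts differ by at most $\Delta$ in $\|\cdot\|_1$. By (1) and $Q\le a$, the accepted parts differ by at most $\Delta+2\zeta$. So the $\pi$-average of the total variation distance between the two full kernels is at most $\Delta+\zeta$. Replacing the $m$ transitions one at a time proves (b).

*(c)* Let $\mathcal E_P(G):=\langle G,(I-P)G\rangle$. Take a bounded $G=\phi+\psi$, where $\phi$ depends only on $k$ and $\psi$ is centred under every $\pi_k$. Let $s_k$ be the $L^2(\pi_k)$ norm of $\psi(k,\cdot)$.

Fix $k\ne k'$ with $\eta(k,k')\le\eta$, and write $Q=Q(k,k')$. The measure
$$Q\min\Big\{1,\frac{g_x(k,k')}{g^*(k,k')},\frac{g_y(k',k)}{g^*(k',k)}\Big\}\,(\mu_{kk'}\wedge\nu_{kk'})$$
is dominated by $\Phi_{kk'}$ and has mass at least $(1-\eta)Q$. Scale it down to a measure $\tilde\Phi$ of mass exactly $(1-\eta)Q$.

The $x$-marginal of $\tilde\Phi$ is dominated by $Q\pi_k$, and the difference has mass $\eta Q$. Since $\psi$ is centred, the Cauchy–Schwarz inequality applied to this difference gives
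$$\Big|\int\psi(k,x)\,d\tilde\Phi\Big|\le Q\sqrt\eta\,s_k .$$
The same argument applies at $k'$. Put $D:=\phi(k)-\phi(k')$ and $\theta:=1-3\eta/\gamma$. Then
$$\begin{aligned}\int\big(G(k,x)-G(k',y)\big)^2d\Phi_{kk'}&\ge Q\big[(1-\eta)D^2-2\sqrt\eta\,|D|(s_k+s_{k'})\big]\\&\ge Q\big[\theta D^2-\gamma(s_k^2+s_{k'}^2)\big].\end{aligned}$$
Sum over these pairs, divide by two, and use $\sum_{k'}Q(k,k')\le\pi(k)$. This gives
$$\mathcal E_P(G)\ge\theta\,\mathcal E_M(\phi)-2\beta\|\phi\|_\infty^2-\gamma\|\psi\|^2. \tag{2}$$

Now let $F:=(I-\lambda UPU)^{-1}f$, and decompose it in the same way as $F=\phi+\psi_0$. Then $\|\phi\|_\infty\le\|f\|_\infty/(1-\lambda)$. Applying (2) to $G=UF=\phi+U\psi_0$ and using the gap,
$$\mathcal E_{UPU}(F)=\|\psi_0\|^2-\|U\psi_0\|^2+\mathcal E_P(UF)\ge\theta\,\mathcal E_M(\phi)-2\beta\|\phi\|_\infty^2 .$$
Consequently,
$$\begin{aligned}v_\lambda(f)&=2\langle f,F\rangle-(1-\lambda)\|F\|^2-\lambda\,\mathcal E_{UPU}(F)\\&\le2\langle f,\phi\rangle-\theta\langle\phi,(I-\lambda M)\phi\rangle+2\beta\|\phi\|_\infty^2 .\end{aligned}$$
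The supremum over $\phi$ of the first two terms is $v^*_\lambda(f)/\theta$. ∎

### A.2 Proof of Theorem 2

Constants $c,C,c_1,C_1$ depend only on $\kappa$ and $A$. We take $c_0$ small enough. Note that $(s+L)/n\le\varepsilon^2$, $\omega\le\varepsilon$ and $n^{-1/2}\le\varepsilon$.

We use two standard facts. First, marginals of log-concave densities are log-concave (Prékopa, 1973). Second, consider a probability density $e^{-W}$ on a convex set, with $\nabla^2W\succeq\alpha I$. Then
$$\mathrm{Var}(F)\le\alpha^{-1}\mathbb E\|\nabla F\|^2,\qquad \mathbb P(|F-\mathbb EF|\ge v)\le2e^{-\alpha v^2/2}, \tag{3}$$
the first for smooth $F$ and the second for 1-Lipschitz $F$ (Bakry et al., 2014).

**Lemma 1.** *For $x\in\mathbb R^k$, let $t:=\|x-\hat x_k\|$. Then*
$$V(x)-V(\hat x_k)\ge\frac n{2\kappa}\min(t^2,t). \tag{4}$$
*If $s\le n$, then $\mathbb E_{\pi_k}t^4\le C(s/n)^2$, and for $r\in(0,1]$,*
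$$\mathbb E_{\pi_k}\big[(1+t^4)\mathbf 1_{t>r}\big]\le Ce^{Cs-r^2n/(8\kappa)}.$$

*Proof.* Inequality (4) follows from strong convexity for $t\le1$, and from convexity along rays for $t>1$.

Let $d=|k|$ and $T:=n\min(t^2,t)$. The upper bound on $H_k$ gives $\int e^{V(\hat x_k)-V}\,dx\ge(2\pi/(\kappa n))^{d/2}$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so
$$\int e^{-T/(4\kappa)}dx\le(4\pi\kappa/n)^{d/2}+d!\,(2\pi e/d)^{d/2}(4\kappa/n)^d\le(C/n)^{d/2}.$$
With (4), this gives $\mathbb E_{\pi_k}e^{T/(4\kappa)}\le e^{Cs}$. Hence $\mathbb ET^2\le Cs^2$ and $\mathbb ET^4\le Cs^4$.

The first moment bound follows from $t^4\le(T/n)^2+(T/n)^4$. The second follows from $1+t^4\le Ce^{T/(8\kappa)}$ and from $T\ge r^2n$ on $\{t>r\}$. ∎

Fix an edge $k'=k\cup\{j\}$ and write $\rho=\rho(k,k')$. Call the edge *moderate* if $\rho\le n^{2A+6}$, and *steep* otherwise. Assumption 1 gives
$$1/(\kappa n)\le\sigma^2\le\kappa/n,\qquad 1\le\|u\|\le\kappa^2 .$$
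Let $Y\sim\pi_{k'}$, $t:=\|Y-\hat x_{k'}\|$, $b:=Y_j$ and $X:=Y-bu$. The law $\tilde\pi$ of $X$ satisfies
$$\frac{d\tilde\pi}{d\pi_k}=\frac R\rho. \tag{5}$$

**Lemma 2.** *On a moderate edge, $\mathbb Eb^4\le C(L/n)^2$.*

*Proof.* Let $\bar b:=\mathbb E[b\mid t\le1]$. By (3) and Lemma 1,
$$\mathbb P(|b-\bar b|\ge v)\le2e^{-nv^2/(2\kappa)}+Ce^{-cn}.$$
Since $|b-\bar b|\le t+1$, the same results give $\mathbb E(b-\bar b)^4\le C/n^2$. It remains to bound $\bar b$.

Let $f$ be the density of $b$, which is log-concave. By the Savage–Dickey identity and Assumption 3,
$$f(0)=\frac{\int_{\mathbb R^k}e^{-V}}{\int_{\mathbb R^{k'}}e^{-V}}=\frac{w(k')}{w(k)\rho}\ge e^{-(\kappa+2A+6)L}. \tag{6}$$
Suppose that $\bar b\ge C_1\sqrt{L/n}$, the negative case being symmetric. For $C_1\ge1$ large,
$$P_0:=\mathbb P(|b-\bar b|\ge\bar b/4)\le2e^{-C_1^2L/(32\kappa)}+Ce^{-cn}<1/3 .$$

If $f(v)<f(0)$ for some $v\in(0,\bar b/2]$, then $f$ is non-increasing on $[\bar b/2,\infty)$. The interval $[\bar b/2,3\bar b/4]$ then has at least half the mass of $[3\bar b/4,5\bar b/4]$. This gives $P_0\ge(1-P_0)/2$, which is false.

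So $f\ge f(0)$ on $[0,\bar b/2]$, and $f(0)\le2P_0/\bar b\le2\sqrt n\,P_0$. Since $n\ge L/c_0^2$, this contradicts (6) when $C_1$ is large and $c_0$ is small. ∎

The next lemma is the key step. It compares $\tilde\pi$ with $\pi_k$ directly, without approximating either one.

**Lemma 3.** *On a moderate edge,*
$$\mathbb E\|X-\hat x_{k'}\|^2\le C\varepsilon^2,\qquad\|\hat x_k-\hat x_{k'}\|\le C\varepsilon,\qquad\mathrm{TV}(\tilde\pi,\pi_k)\le C\varepsilon .$$

*Proof.* The first bound follows from Lemmas 1 and 2. It implies
$$V(\hat x_k)\le\mathbb EV(X)\le V(\hat x_{k'})+Cn\varepsilon^2 ,$$
and (4) for Model $k'$ gives the second bound. Let $B$ be the unit ball of $\mathbb R^k$ centred at $\hat x_k$. By Markov's inequality, $\tilde\pi(B^c)+\pi_k(B^c)\le C\varepsilon^2$.

Let $\Pi$ be the orthogonal projection onto $\mathbb R^k$. Assumption 1 permits differentiation under the integral, and gives
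$$\nabla\log R(x)=\mathbb E\big[\Pi\nabla V(X)-\Pi\nabla V(Y)\mid X=x\big].$$
Because $\Pi\hat H_{k'}u=0$,
$$\Pi\nabla V(Y)-\Pi\nabla V(X)=b\int_0^1\Pi\big[H_{k'}(Y-vbu)-\hat H_{k'}\big]u\,dv .$$
By Assumption 2, this vector has norm at most $Cn|b|(t+|b|+\omega)$. The Jensen and Cauchy–Schwarz inequalities, with Lemmas 1 and 2, yield
$$\mathbb E_{\tilde\pi}\|\nabla\log R\|^2\le Cn^2\,\frac Ln\Big(\frac{s+L}n+\omega^2\Big)\le Cn\varepsilon^2. \tag{7}$$

We pass from (7) to total variation by the Poincaré argument of Guillin et al. (2009). Let $\pi_B$ and $\tilde\pi_B$ be $\pi_k$ and $\tilde\pi$ conditioned on $B$. By (5), $F:=(d\tilde\pi_B/d\pi_B)^{1/2}$ is proportional to $\sqrt R$. The Hellinger bound on total variation and (3) give
$$\mathrm{TV}(\tilde\pi_B,\pi_B)^2\le1-(\mathbb E_{\pi_B}F)^2=\mathrm{Var}_{\pi_B}(F)\le\frac\kappa{4n}\,\mathbb E_{\tilde\pi_B}\|\nabla\log R\|^2\le C\varepsilon^2 .$$
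Removing the conditioning costs at most $C\varepsilon^2$. ∎

**Lemma 4.** *Let $\xi(x):=\|x-\hat x_{k'}\|+\omega+n^{-1/2}$. On every edge and for all $x\in\mathbb R^k$,*
$$c\le\frac{R(x)}{\hat R(x)}\le C\sqrt n,\qquad\Big|\frac{\hat R(x)}{R(x)}-1\Big|+\mathrm{TV}\big(\mathcal N(\hat b(x),\sigma^2),\ \mathrm{law}(b\mid X=x)\big)\le C\xi(x).$$
*There is $c_1\in(0,1)$ such that also $|R(x)/\hat R(x)-1|\le C\xi(x)$ whenever $\xi(x)\le c_1$.*

*Proof.* Put $F(v):=V(x+(\hat b+\sigma v)u)-V(x+\hat bu)$. Then $F(0)=F'(0)=0$ and $R/\hat R=(2\pi)^{-1/2}\int e^{-F}$. Given $X=x$, the density of $(b-\hat b)/\sigma$ is proportional to $e^{-F}$.

Assumption 1 gives $c/n\le F''\le C$. This proves the first claim, and also the second when $\xi>c_1$.

Suppose that $\xi\le c_1<1/\kappa$. Since
$$V(x+\hat bu)\le V(x)\le V(\hat x_{k'})+\kappa n\xi^2/2,$$
inequality (4) gives $\|x+\hat bu-\hat x_{k'}\|\le\kappa\xi$. By Assumption 2 and $\sigma^2u^T\hat H_{k'}u=1$,
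$$|F''(v)-1|\le C\xi(1+|v|).$$
For small $c_1$, we have $F''\ge1/2$ on $[-1,1]$. Convexity then gives $F(v)\ge\min(v^2,|v|)/4$. Therefore
$$\int|e^{-F(v)}-e^{-v^2/2}|\,dv\le C\xi\int(v^2+|v|^3)e^{-\min(v^2,|v|)/4}dv\le C\xi ,$$
which proves the remaining claims. ∎

*Completion of the proof.* For any two neighbours $l$ and $l'$, let
$$e(l,l'):=\mathbb E_{\pi_l}\Big|\frac{\hat\rho(l,l';x)}{\rho(l,l')}-1\Big|.$$
On an edge $k\subset k'$, identity (5) and Lemma 4 give
$$\begin{aligned}e(k,k')&=\mathbb E_{\pi_k}|\hat R/\rho-1|\le\mathbb E_{\tilde\pi}|\hat R/R-1|+2\,\mathrm{TV}(\tilde\pi,\pi_k),\\ e(k',k)&=\mathbb E_{\tilde\pi}|\rho/\hat R-1|\le\mathbb E_{\pi_k}|R/\hat R-1|+2\,\mathrm{TV}(\tilde\pi,\pi_k),\\ \delta(k,k')&\le\mathrm{TV}(\tilde\pi,\pi_k)+C\,\mathbb E_{\tilde\pi}\xi .\end{aligned}$$
In particular, $e\le C\sqrt n$ on every edge.

On a moderate edge, Lemmas 1 and 3 show that $\xi$ has mean at most $C\varepsilon$ under both $\tilde\pi$ and $\pi_k$. They also show that $\pi_k(\xi>c_1)\le Ce^{-cn}$. By Lemma 4,
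$$e(k,k')+e(k',k)+\delta(k,k')\le C\varepsilon\qquad\text{on moderate edges.} \tag{8}$$

On a steep edge, $a(k,k')\le\pi(k)\le n^{-2A-6}\pi(k')$. All three weight functions satisfy $h(v)\le h(1)\sqrt v$ for $v\le1$, and $S(k')\ge h(1)$. Hence $a(k',k)\le n^{-A-3}\pi(k')$. Each $k'$ has at most $s\le n$ smaller neighbours. Summing over both orientations,
$$\sum_{\text{steep}}a(l,l')\big(1+e(l,l')\big)\le Cn^{-A-1}. \tag{9}$$

Define $\bar e(l):=\sum_{l'}g^*(l,l')e(l,l')$, and let $e_{\rm st}(l)$ be the part of this sum that comes from steep edges. Since $e(l,l)=0$, (8) and (9) give
$$\bar e(l)\le C\varepsilon\big(1-g^*(l,l)\big)+e_{\rm st}(l),\qquad\sum_l\pi(l)e_{\rm st}(l)\le Cn^{-A-1}. \tag{10}$$

The function $h$ is non-decreasing and $h(v)/v$ is non-increasing. So $|h(\hat\rho)/h(\rho)-1|\le|\hat\rho/\rho-1|$. If $\hat S(l,x)$ is the normalizing constant of $g_x(l,\cdot)$, it follows that $\mathbb E_{\pi_l}|\hat S/S-1|\le\bar e(l)$. Consequently,
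$$\mathbb E_{\pi_l}\sum_{l'}|g_x(l,l')-g^*(l,l')|\le2\bar e(l),\qquad\mathbb E_{\pi_l}\Big(1-\frac{g_x(l,l')}{g^*(l,l')}\Big)_+\le e(l,l')+\bar e(l). \tag{11}$$
The second inequality uses $(1-v/v')_+\le(1-v)_++(v'-1)_+$. Neither bound depends on the size of the neighbourhood.

Since $\delta(l,l)=0$, (8) to (11) give $\epsilon_g+\epsilon_q\le C(\varepsilon\bar a+n^{-A})$. Theorem 1(a) now proves (a).

The second marginal of $\mu_{ll'}$ is within $\delta(l,l')$ of $\pi_{l'}$. Hence $\zeta\le\epsilon_q+\zeta_U$, and Theorem 1(b) proves (b).

Finally, (8), (10) and (11) give $\eta(l,l')\le C\varepsilon$ on every moderate edge with $e_{\rm st}\le\varepsilon$ at both ends. By (9), (10) and Markov's inequality, the ideal flow through all other edges is at most
$$Cn^{-A-1}+2\pi\{e_{\rm st}>\varepsilon\}\le Cn^{-A-1}/\varepsilon\le Cn^{-A}.$$
Theorem 1(c) proves (c). ∎

### A.3 Proof of Proposition 1

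Let $d=s-1$, $k=\{1,\dots,d\}$ and $k'=\{1,\dots,d+1\}$. Write the points of $\mathbb R^{k'}$ as $(x,b)$. Fix a smooth function $\chi$ equal to one on $[0,1]$ and to zero on $[4,\infty)$. Define
$$V(x,b):=\frac n2\Big[\|x\|^2+(b-b_0)^2+\theta b\|x\|^2\chi(\|x\|^2+b^2)\Big],$$
$$b_1:=\sqrt{L/n},\qquad b_0:=b_1+\frac{\theta d}{2n(1+\theta b_1)} .$$
The second and third derivatives of $b\|x\|^2\chi(\|x\|^2+b^2)$ are bounded in operator norm, uniformly in $d$. For a small absolute constant $\theta\in(0,1/2]$, Assumptions 1 and 2 therefore hold with $\kappa=2$ and $\omega=0$.

We have $b_0\to0$ and $\pi_k=\mathcal N(0,I/n)$. Also $\hat x_{k'}=(0,b_0)$ and $\hat H_{k'}=n\,\mathrm{diag}((1+\theta b_0)I,1)$, so $u=e_{d+1}$. Choose $w$ so that $\pi(k)=\pi(k')=1/2$. The ideal RJ then switches with probability $1/2$.

Define $\pi^\circ$ like $\pi_{k'}$, but with $\chi$ replaced by one and $b$ restricted to $[-1,1]$. Under $\pi^\circ$,
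$$x\mid b\sim\mathcal N\Big(0,\frac{I}{n(1+\theta b)}\Big),$$
and $b$ has a density $f^\circ\propto e^{-W}$ with
$$W(b):=\frac n2(b-b_0)^2+\frac d2\log(1+\theta b).$$
We have $W'(b_1)=0$, and $n/2\le W''\le n$ for large $n$. So $b=b_1+O_P(n^{-1/2})$.

Both $\pi^\circ$ and, by Lemma 1, $\pi_{k'}$ give mass $1-o(1)$ to the unit ball at the origin. Their unnormalized densities agree on that ball. Hence $\mathrm{TV}(\pi^\circ,\pi_{k'})\to0$, and the ratio of their normalizing constants tends to one. It follows that
$$w(k')/w(k)=(1+o(1))f^\circ(0).$$
Since $f^\circ(0)\ge f^\circ(b_1)e^{-L/2}\ge e^{-L/2}/2$, Assumption 3 holds for large $n$.

The stationary switching probability of Algorithm 1 is
$$2\|\Phi_{kk'}\|_1\le\min\big\{\mathbb E_{\pi_k}g_x(k,k'),\ 1-\delta(k,k')\big\}.$$

*(i)* The Laplace approximation is exact for Model $k$. For Model $k'$, it approximates $\int e^{-V}$ by $(2\pi/n)^{s/2}e^{-W(b_0)}$. The true value is at least $c(2\pi/n)^{s/2}e^{-W(b_1)}$. The approximate odds of $k'$ against $k$ are thus at most
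$$Ce^{-n(b_0-b_1)^2/4}\le Ce^{-cd^2/n}\to0 .$$
So $g(k,k')\to0$.

*(ii)* The last coordinate is $b_0+O_P(n^{-1/2})$ under the proposal and $b_1+O_P(n^{-1/2})$ under $\pi_{k'}$. Since $\sqrt n(b_0-b_1)\to\infty$, we get $\delta(k,k')\to1$.

*(iii)* As $u=e_{d+1}$, a switch preserves $x$. Under $\pi_k$, $n\|x\|^2=d+O_P(\sqrt d)$. Under $\pi^\circ$, and hence under $\pi_{k'}$,
$$n\|x\|^2=d-\theta db_1(1+o_P(1))+O_P(\sqrt d).$$
Since $db_1/\sqrt d=\sqrt{dL/n}\to\infty$, we again get $\delta(k,k')\to1$. ∎

### A.4 Proof of Proposition 2

Constants now depend only on $\kappa_0$. Assumption 3 is immediate. Put $\Psi_t(y):=y^2\min(1,t|y|)$. We first show that, with the stated probability, for all $v\in\mathcal S$ and $t\ge0$,
$$\sum_i(z_i^Tv)^2\le Cn,\qquad\sum_i\min\{1,(r_iz_i^Tv)_-\}\ge c_2n,\qquad\sum_i\Psi_t(z_i^Tv)\le C(nt+sL). \tag{12}$$

Take a $1/n$-net of the unit sphere on each support of size $s$. The union of these nets has at most $(3np)^s\le e^{2sL}$ points. Fix one such point $v$.

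- By Chernoff's bound, the first sum exceeds $2\kappa_0n$ with probability at most $e^{-n}$.
- Let $Z:=(r_1z_1^Tv)_-$. We have $\mathbb EZ^2\le\kappa_0$, and $Z\le T\min(1,Z)+Z^2/T$ for $T\ge1$. Taking $T=2\kappa_0^2$ gives $\mathbb E\min(1,Z)\ge1/(4\kappa_0^3)=:4c_2$. By Hoeffding's inequality, the second sum is below $2c_2n$ with probability at most $e^{-8c_2^2n}$.
- With $\alpha=1/(2\kappa_0)$, we have $e^{\alpha\Psi_t(y)}\le1+\alpha t|y|^3e^{\alpha y^2}$. So $\mathbb Ee^{\alpha\Psi_t(z_1^Tv)}\le1+Ct$. The third sum therefore exceeds $(Cnt+4sL)/\alpha$ with probability at most $e^{-4sL}$.

Take a union bound over the net and over $t\in\{1/n,2/n,\dots,1\}$. When $sL\le cn$, the failure probability is at most $3e^{-sL}$.

The first bound extends to $\mathcal S$ by the usual net argument for operator norms. Given that bound, moving $v$ by at most $1/n$ within its support changes the other two sums by at most $C$. This follows from the Cauchy–Schwarz inequality and $|\Psi_t'(y)|\le3|y|$. Monotonicity in $t$ covers all $t\le1$, and the first bound covers $t>1$. This proves (12).

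Let $\ell(y):=\log(1+e^{-y})$. Its second derivative is even, positive, at most one, 1-Lipschitz, and decreasing on $[0,\infty)$. The first bound in (12) gives $\tau^{-2}I\preceq H_k\preceq CnI$.

Since $\ell(y)\ge y_-$, the second bound gives $V(x)\ge c_2n\|x\|$ on $\mathbb R^k$. As $V(0)=n\log2$, we get $\|\hat x_k\|\le C$.

Take $x$ with $\|x-\hat x_k\|\le1$, and a unit vector $v\in\mathbb R^k$. By the second bound, at least $c_2n/2$ indices satisfy $|z_i^Tv|\ge c_2/2$. By the first, at most $c_2n/4$ indices satisfy $|z_i^Tx|>T$, for a large constant $T$. Hence
$$v^TH_k(x)v\ge(c_2n/4)(c_2/2)^2\ell''(T),$$
which completes Assumption 1.

Finally, write $x-\hat x_k=tv'$ with $t\geq0$ and $\|v'\|=1$. For any unit vector $v\in\mathbb R^k$,
$$\begin{aligned}|v^T(H_k(x)-\hat H_k)v|&\le\sum_i\min(1,t|z_i^Tv'|)(z_i^Tv)^2\\&\le\sum_i\big[\Psi_t(z_i^Tv)+\Psi_t(z_i^Tv')\big]\le C(nt+sL).\end{aligned}$$
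This is Assumption 2 with $\omega=sL/n$. ∎
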